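# Sharp threshold for recovering a Kronecker component of the latent covariance matrix from a fixed number of matrix-variates

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Kronecker expansion describes the covariance matrix of a $p\times q$ matrix-variate by a few dependence patterns. The known error bounds for its semiparametric estimate are informative only if the sample size $n$ grows with the dimensions. We keep $n$ fixed and ask when a pattern of strength $\theta$, added to the identity, can be recovered at all. For Gaussian data we prove that the threshold is $n\theta^2=1$ at every aspect ratio. If each of the $pq$ entries is distorted by its own unknown increasing function, recovery is possible in polynomial time when $(n-1)\kappa_n^2\theta^2>1$, where $(n-1)\kappa_n$ is the sum of the squared expected normal order statistics. When $q/p\to0$, no estimator succeeds below this value. At the other aspect ratios the threshold is located within the factor $\kappa_n^2$, which tends to one as $n$ grows.

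*Key words:* matrix-variate, latent covariance matrix, Kronecker product, normal scores, phase transition

## 1 Introduction

Matrix-valued data, such as expression levels of many genes in several tissues, often come with very few replicates. Their covariance matrix can then be estimated only through its structure. A single Kronecker product can be estimated from one Gaussian matrix under sparsity (Zhou, 2014), and Ning and Liu (2013) allowed unknown margins. A sum of several Kronecker products is harder, because the terms have to be separated.

For such sums, Tsiligkaridis and Hero (2013) thresholded the singular values of a rearranged sample covariance matrix, and Puchkin and Rakhuba (2024) gave dimension-free bounds for this method. Niu and Zhao (2019) used Kendall's $\tau$ to handle unknown margins. Under a tail assumption, they bounded the squared Frobenius error for a latent correlation matrix with $r$ terms by
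$$r\Big[\frac{p^2+q^2+\log n}{n}+\Big(\frac{pq\log(pq)}{n}\Big)^2\Big].$$
Related work includes norm bounds, up to constants, for sums of tensor squares (Lancien and Youssef, 2023), and tests of $r=1$ (Sung and Hoff, 2025). None of these results says how many matrices are needed before a second pattern can be recovered.

We study this question in the spiked model
$$\Sigma=I_q\otimes I_p+\sum_{a=1}^{r-1}\theta_aA_a\otimes B_a,\qquad \|A_a\|_F^2=q,\quad\|B_a\|_F^2=p,\tag{1.1}$$
with traceless factors and largest strength $\theta_1=\theta$. Here $\|\Sigma-I\|_F^2\asymp pq$, so the bound above improves on the estimate $I$ only when $n$ is at least of order $\sqrt{pq}\log(pq)$.

We make two contributions. First, we construct an estimator that recovers the leading pattern with $n$ fixed, as soon as $\lambda>1$, where
$$\lambda=n\theta^2\quad\text{(Gaussian data)},\qquad\lambda=(n-1)\kappa_n^2\theta^2\quad\text{(unknown margins)}.$$
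Second, we show that every estimator fails when $\lambda<1$, for Gaussian data at all aspect ratios and for unknown margins when $q/p\to0$. In the latter regime, $pq$ unknown functions, each seen only $n$ times, change the effective sample size from $n$ to exactly $(n-1)\kappa_n^2$.

The condition $\lambda>1$ has the form of the Kesten–Stigum threshold for sparse block models (Massoulié, 2014; Mossel et al., 2018), with the sample size in the role of the degree. We borrow self-avoiding walks from that literature, and their evaluation by color coding from Alon et al. (1995), Hopkins and Steurer (2017) and Ding et al. (2020). The statistical models in those papers have conditionally independent entries and a signal in the mean. Our signal lies in the dependence between the entries, which calls for pairs of walks and a different moment calculation. The lower bound uses the truncated second moment method (Banks et al., 2018; Perry et al., 2018), together with a density bound for Gram matrices that are coupled through their ranks.

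**Notations.** We write $\|\cdot\|_{op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and entrywise norms. The rearrangement $\mathcal T$ is the linear isometry with $\mathcal T(A\otimes B)=\mathrm{vec}(A^\top)\mathrm{vec}(B)^\top$. A *cell* is a position $e=(i,j)\in[p]\times[q]$. Throughout, $n$ is fixed, $q\le p$, $q\to\infty$ and $q/p\to\gamma\in[0,1]$. Positive constants $c,C$ do not depend on $p,q$.

## 2 Estimation of a Kronecker component with fixed sample size

### 2.1 The models

Fix $r\ge2$, $K\ge1$ and $0\le\theta'<\theta<1$. Let $\Sigma$ be a covariance matrix of the form (1.1), where terms with $\theta_a=0$ may be omitted. We use two assumptions.

**(A1)** The $A_a,B_a$ are symmetric and traceless, with operator norms at most $K$. They satisfy $\mathrm{tr}(A_aA_b)=q\delta_{ab}$ and $\mathrm{tr}(B_aB_b)=p\delta_{ab}$. Moreover $\theta_1=\theta$, and $0\le\theta_a\le\theta'$ for $a\ge2$.

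**(A2)** $\|A_a\|_{\max}\le q^{-1/3}$ and $\|B_a\|_{\max}\le p^{-1/3}$.

Traceless factors make $\Sigma$ a core covariance matrix in the sense of Hoff et al. (2023). Let $Z_1,\dots,Z_n\in\mathbb R^{p\times q}$ be independent with $\mathrm{vec}(Z_k)\sim N(0,\Sigma)$.

**Definition 1 (Gaussian model).** We observe $X_k=Z_k$, and (A1) holds.

**Definition 2 (Nonparanormal model).** We observe $X_1,\dots,X_n$, $n\ge2$, where $f_e(X_{e,k})=Z_{e,k}$ for unknown increasing bijections $f_e$ of $\mathbb R$. Both (A1) and (A2) hold.

Some condition like (A2) is necessary in Definition 2, since a pattern with diagonal factors is absorbed by the margins.

### 2.2 Scores

In the nonparanormal model, let $m_1<\dots<m_n$ be the expected order statistics of $n$ standard normal variables, and set
$$\nu=n-1,\qquad\kappa=\kappa_n=\frac1{n-1}\sum_{k=1}^nm_k^2 .$$
Let $O\in\mathbb R^{\nu\times n}$ have orthonormal rows orthogonal to $\mathbf 1_n$. If $R_{e,k}$ is the rank of $X_{e,k}$ within its cell, put
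$$z_e=O(Z_{e,1},\dots,Z_{e,n})^\top,\qquad y_e=\kappa^{-1/2}O(m_{R_{e,1}},\dots,m_{R_{e,n}})^\top .$$
In the Gaussian model, set $\nu=n$, $\kappa=1$ and $y_e=z_e=(Z_{e,k})_{k\le n}$.

In both models the array $(z_e)$ consists of $\nu$ independent $N(0,\Sigma)$ vectors, and $y_e=\psi(z_e)$ for an odd function $\psi$. For $z\sim N(0,I_\nu)$,
$$E\,\psi(z)\psi(z)^\top=I_\nu,\qquad E\,\psi(z)z^\top=\sqrt\kappa\,I_\nu.\tag{2.1}$$
For ranks, this follows from exchangeability and $\psi(z)=\kappa^{-1/2}E(z\mid\text{ranks})$. Put $\beta=\nu\kappa\theta$, so that $\lambda=\beta^2/\nu$.

### 2.3 The estimator

Regard the rows and the columns as disjoint sets of vertices. A *ladder* of length $L$ consists of two *rails* $(w_0,\dots,w_L)$ and $(w'_0,\dots,w'_L)$. The vertices $w_t,w'_t$ are columns for even $t$ and rows for odd $t$, and all $2L+2$ vertices are distinct. Let $e_t$ be the cell determined by $w_{t-1},w_t$, and define $e'_t$ likewise. The pair $(e_t,e'_t)$ is the $t$-th *rung*. Define the matrix
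$$M_L\big[(w_0,w'_0),(w_L,w'_L)\big]=\frac1{\beta^L(pq)^{L/2}}\sum\prod_{t=1}^L\langle y_{e_t},y_{e'_t}\rangle,\tag{2.2}$$
where the sum is over all ladders with the given endpoints.

Let $u=\mathrm{vec}(A_1)/\sqrt q$ and $v=\mathrm{vec}(B_1)/\sqrt p$. A multiple of $M_L$ will estimate $uu^\top$ for even $L$, and $uv^\top$ for odd $L$. The first target determines $A_1$ up to sign, and the second determines $A_1\otimes B_1$. Their minimax risks are
$$\mathcal R_A=\inf_{\hat M}\sup E\|\hat M-uu^\top\|_F^2,\qquad\mathcal R_{AB}=\inf_{\hat M}\sup E\|\hat M-uv^\top\|_F^2 .$$
The infima are over all estimators, not only rank-based ones, and the suprema are over the model. The zero estimator has risk one, so recovery means a limiting risk below one.

### 2.4 The special case of $r=2$

Let $p,q$ be even, and let $A,B$ be symmetric and traceless with $A^2=I$ and $B^2=I$. Then
$$\Sigma=I+\theta A\otimes B=\tfrac12\sum_{\pm}(I\pm\sqrt\theta A)\otimes(I\pm\sqrt\theta B)\tag{2.3}$$
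is a sum of two positive definite Kronecker products. In the unknown eigenbases of $A$ and $B$, the latent entries are independent, with variances $1\pm\theta$ arranged in four blocks. Our lower bounds already hold for this case.

## 3 The asymptotic properties

### 3.1 Recovery above the threshold

For $\lambda>1$, set
$$\omega_A=\frac{1-\lambda^{-2}}{1+\gamma/\lambda},\qquad\omega_B=\frac{1-\lambda^{-2}}{1+1/(\gamma\lambda)}\quad(\gamma>0).$$
Write $(u_L,\omega_L)=(u,\omega_A)$ for even $L$, and $(u_L,\omega_L)=(v,\omega_B)$ for odd $L$.

**Proposition 1.** *Assume (A1), (A2) and $\lambda>1$. Let $3\log q/\log\lambda\le L\le C\log q$, with $L$ even if $\gamma=0$. Then, uniformly over the model,*
$$E(u^\top M_Lu_L)=1+o(1),\qquad E\|M_L\|_F^2\le(\omega_A\omega_L)^{-1}+o(1).$$

**Theorem 1.** *In either model, if $\lambda>1$, then*
$$\limsup\mathcal R_A\le1-\omega_A^2<1 .$$
*If also $\gamma>0$, then $\limsup\mathcal R_{AB}\le1-\omega_A\omega_B<1$. Both bounds are attained by randomized estimators that use a number of arithmetic operations polynomial in $p$.*

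The numbers $\omega_A,\omega_B$ are the squared overlaps of the singular vectors for a rank-one matrix in independent noise (Benaych-Georges and Nadakuditi, 2012). The same accuracy is thus available here, although the $p^2q^2$ entries of the rearranged sample covariance matrix depend on only $npq$ observations.

Theorem 1 also applies to the latent correlation matrix $\mathbf R$. Under (A2), the diagonal of $\Sigma$ is $1+o(1)$, so $\|\mathbf R-\Sigma\|_F=o(\sqrt{pq})$. For $r=2$ and $\gamma>0$, the estimate $\hat{\mathbf R}=I+\theta\sqrt{pq}\,\mathcal T^{-1}(\hat M)$ therefore satisfies
$$E\|\hat{\mathbf R}-\mathbf R\|_F^2\le(1-\omega_A\omega_B+o(1))\,\|I-\mathbf R\|_F^2 .$$

### 3.2 Impossibility below the threshold

**Theorem 2.** *Let $p,q$ be even. In either model, $\mathcal R_A\to1$ and $\mathcal R_{AB}\to1$ under each of the following conditions:*

*(i) $\lambda<1$ and $\gamma=0$;*

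*(ii) $\nu\theta^2<1$, with $\gamma$ arbitrary.*

Together, the theorems give the following thresholds.

- In the Gaussian model, the threshold is $n\theta^2=1$ for every $\gamma$.
- In the nonparanormal model with $\gamma=0$, it is $(n-1)\kappa_n^2\theta^2=1$.
- In the nonparanormal model with $\gamma>0$, recovery is impossible for $(n-1)\theta^2<1$ and possible for $(n-1)\theta^2>\kappa_n^{-2}$.

## 4 Numerical values of the threshold

The table evaluates the formulas above. The last row is sufficient for recovery at every $\gamma$, and is exact for $\gamma=0$.

| $n$ | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|
| $\kappa_n$ | 0.637 | 0.716 | 0.765 | 0.799 | 0.879 | 0.930 |
| $(n-1)\kappa_n^2$ | 0.41 | 1.03 | 1.76 | 2.55 | 6.96 | 16.45 |
| critical $\theta$, Gaussian | 0.707 | 0.577 | 0.500 | 0.447 | 0.316 | 0.224 |
| critical $\theta$, unknown margins | none | 0.987 | 0.754 | 0.626 | 0.379 | 0.247 |

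With unknown margins, two matrices never suffice, by Theorem 2(ii). Three suffice for $\theta$ close to one, since $2\kappa_3^2=81/(8\pi^2)>1$.

## 5 Discussion

A pattern of fixed strength can be recovered from a number of matrices that does not depend on the dimensions, although no margin can be estimated consistently.

Several questions remain open. We have not closed the factor $\kappa_n^2$ for unknown margins when $\gamma>0$, and we do not claim that the risks in Theorem 1 are minimal. The leading term in (1.1) is the identity and the copula is Gaussian; an unknown leading term or an elliptical radial variable may move the threshold. Finally, the exponent of the running time grows as $\lambda\downarrow1$, so a practical algorithm near the threshold is still needed.

## 6 Appendix

### 6.1 Proof of Proposition 1

**Step 1. Expansion in diagrams.** The quantity $\mathsf E_1=E(u^\top M_Lu_L)$ is a sum over one ladder. The quantity $\mathsf E_2=E\|M_L\|_F^2$ is a sum over two ladders with the same four endpoints. We group the terms by the pattern of coincidences between vertices.

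A vertex is *shared* if it is an interior vertex of both ladders. A cell is *double* if it belongs to both ladders, and *single* otherwise. In $\mathsf E_1$ nothing is shared or double. For a vertex $x$, put $N_x=q$ if it is a column and $N_x=p$ if it is a row.

Let $F$ be the product of the rung factors, which involves at most $4L$ cells. With $\Delta=\Sigma-I$, the Hermite expansion of the Gaussian likelihood ratio (Slepian, 1972) gives
$$EF=E_0\exp\Big(\tfrac12\sum_{e,e'}\Delta_{ee'}\nabla_e\cdot\nabla_{e'}\Big)F .$$
Here $E_0$ refers to independent standard normal $z_e$, and $E_0\partial^\alpha F$ means $E_0(H_\alpha F)$ for the Hermite polynomial $H_\alpha$. Insert $\Delta_{(i,j),(i',j')}=\sum_a\theta_a(A_a)_{jj'}(B_a)_{ii'}$ and expand. The series converges absolutely, since $|E_0H_\alpha F|\le\sqrt{\alpha!}\,(E_0F^2)^{1/2}$ and the coefficients in the exponent have absolute sum $O(L^2q^{-2/3})$.

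Each term is indexed by a multiset of *lines* $\ell=(\{e,e'\},a)$, with multiplicities $n_\ell$. A *diagram* $D$ is a coincidence pattern together with such a multiset.

A diagram defines a multigraph $\Gamma$ on the vertices of the ladders. Each line gives one edge between the columns of $e,e'$ and one between their rows. Both edges have label $a$, and loops are allowed. For $\mathsf E_1$ we add the edges $w_0w'_0$ and $w_Lw'_L$, with label 1. Then
$$\mathsf E_k=\sum_D\beta^{-kL}\,\mathsf c(D)\,\mathsf s(D),\qquad\mathsf c(D)=\prod_\ell\frac{\vartheta_\ell^{n_\ell}}{n_\ell!}\;E_0\prod_\ell(\nabla_e\cdot\nabla_{e'})^{n_\ell}F,\tag{6.1}$$
where $\vartheta_\ell=\theta_a$, halved if $e=e'$. To obtain $\mathsf s(D)$, take the product of the entries of the $A_a,B_a$ along the edges of $\Gamma$, and sum it over injective assignments of indices to the vertices. Then multiply by $N_x^{-1}$ for each shared vertex and by $N_x^{-1/2}$ for each other vertex.

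Since $\psi$ is odd, $\mathsf c(D)=0$ unless every single cell carries an odd number of line ends and every double cell an even number. We keep only these diagrams. All degrees in $\Gamma$ are then even, and all cells at an isolated vertex of $\Gamma$ are double.

A component of $\Gamma$ is a *pair* if it consists of two vertices and exactly two edges, both joining them and with the same label. A component is *bad* if it is neither a pair nor an isolated vertex. Let

- $b$ be the total number of vertices and edges in bad components;
- $\mu$ be the number of shared vertices that are not isolated;
- $\iota\le4$ be the number of isolated endpoints.

Put $d=b+\mu+1$. Call a vertex *regular* if it is shared and isolated, or if it lies in a pair of unshared interior vertices. The irregular vertices and their edges number at most $b+4(\mu+4)\le16d$.

**Step 2. There are at most $(CL)^{Cd}$ diagrams with a given $d$.** Record the positions of the irregular vertices in the ladders. For each cell at such a vertex, record its lines and, if it is double, its position in the other ladder. There are at most $(CL)^{Cd}$ records.

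The record determines $D$. To see this, follow each rail from its initial endpoint, which is irregular, and consider the passage through a regular vertex $x$.

If the incoming cell is double, its position in the other ladder locates $x$ there. The outgoing cell must coincide with the other cell at that location, and it carries no line.

If the incoming cell is single, its unique line identifies the partner of $x$ in its pair. The outgoing cell must be joined to the other cell of that partner, by a line with the same label.

**Step 3. The coefficient.** Call a rung *closed* if its two cells are single, are joined by a line, and carry no other line end. If $g$ of the $kL$ rungs are not closed, we claim that
$$\beta^{-kL}|\mathsf c(D)|\le(CL)^{Cd}\lambda^{-g/2}.\tag{6.2}$$

Write the inner products in coordinates, with one index in $[\nu]$ for each rung and each line. The expectation factorizes over the cells. By (2.1), a single cell with one line end gives $\sqrt\kappa$ times a Kronecker delta. A double cell with no line end gives a Kronecker delta.

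Any other cell, with $h$ line ends, gives at most $C\sqrt{h!}$. Its vertices are irregular, so these exceptional cells carry at most $Cd$ line ends in total. Each cell meets at most $CL$ distinct lines, so the multinomial bound gives $\prod\sqrt{h!}\le(CL)^{Cd}\prod_\ell n_\ell!$.

The deltas link the indices into paths and cycles. The paths end at exceptional cells and contribute at most $\nu^{Cd}$. A cycle through exactly one rung is a closed rung, and contributes $\nu\kappa\theta_a\le\beta$. Every other cycle passes through at least two rungs and contributes at most $\nu$. Since $\nu^{g/2}=\beta^g\lambda^{-g/2}$, we obtain (6.2).

**Step 4. The index sum.** We claim that
$$|\mathsf s(D)|\le(CL)^{Cd}\,q^{(\iota-\mu)/2-b/24}.\tag{6.3}$$
The row and column sums factorize. Consider one of them, with dimension $N\ge q$.

Fix the indices of the isolated vertices and the pairs. Let $V\le CL$ be the number of remaining vertices. Allocate every unused index independently and uniformly to one of these $V$ vertices. The injective sum over them equals $V^V$ times the expectation of the sum in which each vertex ranges over its own class. The latter sum is a product over the bad components. We bound the factor of a component with $j$ vertices and $l$ edges.

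*Case $j\ge3$.* The component has even degrees and hence no bridge. For a connected multigraph without a bridge, with $N\times N$ matrices on its edges, the unrestricted index sum is at most $N$ times the product of their operator norms (Mingo and Speicher, 2012). Restriction to classes multiplies the matrices by coordinate projections, so the factor is at most $NK^l\le N^{j/3}K^l$. By (A2), it is also at most $N^{j-l/3}$. The geometric mean with weights $7/8$ and $1/8$ is at most $K^lN^{j/2-(j+l)/24}$.

*Case $j=2$, $l\ge3$.* At least two edges join the two vertices. The Cauchy–Schwarz inequality and (A2) give $N^{1-(l-2)/3}$.

*Case $j=1$, $l\ge2$.* Assumption (A2) gives $N^{1-l/3}$.

*Case $j=l=1$.* The factor has mean $O(L)$, since the matrix is traceless and only $O(L)$ indices have been removed. Reallocating one index changes it by at most $N^{-1/3}$. By the bounded differences inequality, its $L^m$ norm is at most $C\sqrt m\,N^{1/6}$.

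*Case $j=l=2$.* The two labels differ. By the orthogonality in (A1), the mean is $O(N^{1/3}+L)$. Reallocating one index changes the factor by at most $2K^2$. Its $L^m$ norm is therefore at most $C\sqrt{mN}$.

In every case the $L^V$ norm is at most $(CL)^{j+l}N^{j/2-(j+l)/24}$. Apply Hölder's inequality, and then sum over the indices that were fixed. Each pair and each isolated vertex contributes at most $N$.

After normalization, what remains is $(CL)^{Cd}q^{-b/24}$, a factor $N_x^{1/2}$ for each isolated endpoint, and a factor $N_x^{-1/2}$ for each shared vertex that is not isolated. Endpoints have $N_x\le Cq$, because $L$ is even or $\gamma>0$. This proves (6.3).

**Step 5. The first moment.** Here $\iota=\mu=0$. By Steps 2–4, the diagrams with $b\ge1$ contribute at most $\sum_{b\ge1}(CL)^{C(b+1)}q^{-b/24}=o(1)$.

If $b=0$, then $\{w_0,w'_0\}$ is a pair with label 1. This forces the first rung to be closed with label 1, and by induction every rung. For this diagram $\mathsf c(D)=\beta^L$.

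Its index sum is a probability. Draw the pairs $(w_t,w'_t)$ independently, with weights $(A_1)_{jj'}^2/q$ or $(B_1)_{ii'}^2/p$. Then $\mathsf s(D)$ is the probability that all indices are distinct. Each marginal probability is at most $K^2/q$, and each diagonal has mass at most $q^{-2/3}$. Hence $\mathsf s(D)=1-O(L^2q^{-2/3})$, and $\mathsf E_1\to1$.

**Step 6. The second moment.** If an entire rail consists of double cells, then $g=2L$. These diagrams contribute at most $(CL)^Cq^2\lambda^{-L}=o(1)$. Exclude them.

From an isolated endpoint, follow the rail to the first vertex that is not isolated, and call this segment a *tail*. The two ladders coincide along a tail, and its last vertex is shared. Different tails have different last vertices, since no rail is entirely double. Hence $\mu\ge\iota$. The diagrams with $m=b+\mu-\iota\ge1$ have $d\le m+5$, and contribute at most $\sum_{m\ge1}(CL)^{C(m+5)}q^{-m/24}=o(1)$.

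Now let $b=0$ and $\mu=\iota$, so that every shared vertex that is not isolated ends a tail. Consider a maximal run of double cells on a rail, counting a shared vertex with no double cell as a run of length zero. One extreme vertex of the run is interior and meets a single cell. It therefore ends a tail, and the run equals that tail.

Deleting the tails thus leaves two disjoint cycles of single cells, one from the unprimed rails and one from the primed rails. Their vertices all lie in pairs, so each cell carries exactly one line end. The pairing is therefore an automorphism of the union of the two cycles.

If one ladder has no closed rung, then $g\ge L$. Since $d\le5$, these diagrams contribute at most $(CL)^C\lambda^{-L/2}=o(1)$.

Otherwise, let rung $t$ of the first ladder and rung $t'$ of the second be closed. The automorphism exchanges the two cycles. As it maps rows to rows, it preserves the direction of the rails at these rungs. Let $t_0,t'_0\ge0$ be the lengths of the two initial tails. The arcs that join the two closed rungs through the initial side have lengths $t+t'-2t_0$ and $t+t'-2t'_0$, so $t_0=t'_0$. The cycles have equal lengths, so the final tails also have a common length $t_1$. Every rung outside the tails is then closed, with one common label $a$.

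For this diagram,
$$\frac{\mathsf c(D)}{\beta^{2L}}=\lambda^{-t_0-t_1}\Big(\frac{\theta_a}{\theta}\Big)^{2(L-t_0-t_1)},\qquad0\le\mathsf s(D)\le\frac{N_{w_0}}{N_{w_{t_0}}}\cdot\frac{N_{w_L}}{N_{w_{L-t_1}}}.$$
The sum of the terms with $a\ge2$ tends to zero by dominated convergence. For $a=1$, we use
$$\sum_{t\ge0}\lambda^{-t}\frac{N_{w_0}}{N_{w_t}}=\frac{1+q/(p\lambda)}{1-\lambda^{-2}}\to\frac1{\omega_A}.$$
The corresponding sum at the other end is $1/\omega_L+o(1)$. This proves the bound on $\mathsf E_2$, even with absolute values in (6.1). ∎

### 6.2 Proof of Theorem 1

Under (A2), Proposition 1 gives
$$E\|\omega_A\omega_LM_L-uu_L^\top\|_F^2\le1-\omega_A\omega_L+o(1).$$
Projection on the unit Frobenius ball does not increase the loss, and makes it bounded.

In the Gaussian model, first replace $X_k$ by $UX_kV^\top$ for independent uniform rotations $U,V$, and rotate the estimate back at the end. Each entry of $VA_aV^\top$ is a centered, $2K$-Lipschitz function of $V$. It exceeds $q^{-1/3}$ in absolute value with probability at most $2e^{-cq^{1/3}}$. The same holds for $B_a$ with $p$ in place of $q$, so (A2) holds with probability tending to one.

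For the computation, color the rows and columns independently and uniformly with $2L+2$ colors. A ladder has distinct colors with probability $\pi_L\ge e^{-2L-2}$. Restrict (2.2) to such ladders, divide by $\pi_L$, and average over $q\lceil e^{2L+2}\rceil$ independent colorings.

The first moment is unchanged. In the second moment, each diagram is multiplied by a factor $1+O(1/q)$ that depends only on its coincidence pattern. Hence Proposition 1 still holds. For each coloring, the sum is computed by dynamic programming over the initial pair, the current pair and the set of colors used. The total cost is $p^{O(1)}e^{O(L)}=p^{O(1)}$. ∎

### 6.3 Three lemmas for the lower bound

We use (2.3), with $A,B$ independent and uniformly distributed among the symmetric traceless involutions. As in Section 6.2, (A2) holds with probability tending to one. Let $A'$ be an independent copy of $A$, let $u'=\mathrm{vec}(A')/\sqrt q$, and put $\chi_k=\mathrm{tr}(AA')^k$. Then $\langle u,u'\rangle=\chi_1/q$.

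**Lemma 1.** *Fix $0\le s<1$ and $\epsilon>0$, and put $\Theta_s=\sum_{k\ge1}s^k\chi_k^2/(4k)$. For large $q$,*
$$Ee^{\Theta_s}\le e^{Cq\log q},\qquad E\big[e^{\Theta_s};\,|\chi_1|\ge\epsilon q\big]\le e^{-cq^2}.$$

*Proof.* Let $m=q/2$. The eigenvalues of $AA'$ are $e^{\pm\mathrm i\phi_j}$, where the $\phi_j/2$ are the principal angles between two independent uniform $m$-planes in $\mathbb R^{2m}$. By James (1954), their density on $[0,\pi]^m$ is proportional to
$$J=\prod_{i<j}2|\cos\phi_i-\cos\phi_j|=\prod_{i<j}|1-e^{\mathrm i(\phi_i-\phi_j)}|\,|1-e^{\mathrm i(\phi_i+\phi_j)}| .$$
Under the uniform law $\log J$ has mean zero, so $J$ has mean at least one.

Take $t=1-1/q$. Use $|1-e^{\mathrm i\alpha}|\le t^{-1/2}|1-te^{\mathrm i\alpha}|$ and $\log|1-te^{\mathrm i\alpha}|=-\sum_kt^k\cos(k\alpha)/k$. Since $\chi_k=2\sum_j\cos k\phi_j$, we obtain
$$\log J\le\tbinom m2\log(1/t)+m\log q-\Theta_t .$$
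Thus $Ee^{\Theta_t}\le e^{Cq\log q}$. Both claims follow from $\Theta_s\le\Theta_t-(t-s)\chi_1^2/4$. ∎

**Lemma 2.** *Let $\Lambda_A$ be the likelihood ratio of an observation, given $A$, with respect to a law $Q$. Suppose that $0\le\tilde\Lambda_A\le\Lambda_A$, that $E_AE_Q\tilde\Lambda_A\to1$, and that for every $\epsilon>0$,*
$$E_{A,A'}\big[E_Q(\tilde\Lambda_A\tilde\Lambda_{A'});\,|\chi_1|\ge\epsilon q\big]\to0.\tag{6.4}$$
*Then $E(u^\top Hu)\le o(1)$, uniformly over statistics $H$ with $\|H\|_F\le1$.*

*Proof.* Fix $\delta>0$. Let $\mathcal B=\{u^\top Hu\ge\delta\}$ and $w=E_A(\tilde\Lambda_A1_{\mathcal B})$. By the Cauchy–Schwarz inequality,
$$\delta^2w^2\le\|E_A(\tilde\Lambda_A1_{\mathcal B}\,uu^\top)\|_F^2\le\tfrac14\delta^2w^2+E_{A,A'}\big[\tilde\Lambda_A\tilde\Lambda_{A'};\,|\chi_1|\ge\delta q/2\big].$$
Hence $E_Qw^2\to0$, and $P(\mathcal B)\le E_Qw+o(1)\to0$. ∎

The next lemma reduces arbitrary estimators to rank statistics. This use of Ramsey's theorem follows Moran et al. (1985).

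**Lemma 3.** *Fix $n,p,q$, a statistic $H$ with $\|H\|_F\le1$, and $\epsilon>0$. There are margins $(f_e)$ and a rank statistic $H_0$ with $\|H_0\|_F\le1$ such that $|E\,u^\top H(X)u-E\,u^\top H_0u|\le\epsilon$.*

*Proof.* Let $\Phi$ be the standard normal distribution function. Split $m\Phi(Z_{e,k})$ into its integer part $I_{e,k}$ and fractional part $V_{e,k}$. The latent array has a density given $\Sigma$. So, as $m\to\infty$, replacing $V$ by an independent uniform array $V^*$ changes the law of $(\Sigma,I,V)$ by $o(1)$ in total variation. The probability of a tie among the $I_{e,k}$ within a cell also tends to zero. For an integer array $J$, put $\bar H(J)=EH(J+V^*)$.

Color each set of $npq$ positive integers as follows. Split it in increasing order into $pq$ groups of size $n$, one for each cell. For each of the $(n!)^{pq}$ rank patterns, arrange the groups accordingly and record $\bar H$, rounded to a fixed finite $\epsilon/2$-net of the unit ball.

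By Ramsey's theorem, there is a set of $mpq$ integers whose subsets of size $npq$ all have the same color. Split it in increasing order into groups $s_e(0)<\dots<s_e(m-1)$, and set $X_{e,k}=s_e(I_{e,k})+V_{e,k}$. In the absence of ties, $\bar H((s_e(I_{e,k})))$ is within $\epsilon/2$ of a function $H_0$ of the ranks.

Finally, $X_{e,k}$ is a strictly increasing function of $Z_{e,k}$ with finitely many jumps. Changing this function on a set of arbitrarily small probability makes it a bijection of $\mathbb R$. Taking $m$ large proves the lemma. ∎

### 6.4 Proof of Theorem 2

We may assume that $\hat M$ is nonrandomized and $\|\hat M\|_F\le1$. The two losses are at least $1-2u^\top\hat Mu$ and $1-2(u^\top\hat M\hat M^\top u)^{1/2}$. They are bounded, so the prior mass outside (A2) is negligible. By Lemma 3, it suffices to verify the conditions of Lemma 2 for the ranks, or for $(z_e)$ in the Gaussian model. Let $Q$ be the law under $\Sigma=I$.

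We use one Gaussian identity. Let $\ell_\Delta$ be the likelihood ratio of $N(0,I+\Delta)$ to $N(0,I)$, where $\|\Delta\|_{op}<1$. If $g,g'$ are standard normal vectors with cross-covariance $\rho I$, then
$$E\,\ell_\Delta(g)\ell_{\Delta'}(g')=\det(I-\rho^2\Delta\Delta')^{-1/2}.\tag{6.5}$$
This follows from $E(\ell_{\Delta'}(g')\mid g)=\ell_{\rho^2\Delta'}(g)$ and a Gaussian integral.

**Part (ii).** The case $\gamma=0$ follows from part (i), since $\kappa\le1$. Let $\gamma>0$, and reveal all of $(z_e)$. Put $\chi_k^B=\mathrm{tr}(BB')^k$, where $B'$ is an independent copy of $B$. By (6.5), the inequality $2xy\le x^2+y^2$, and Lemma 1 applied to $B$,
$$E_Q\Lambda_A\Lambda_{A'}=E_{B,B'}\exp\Big(\frac\nu2\sum_k\frac{\theta^{2k}}k\chi_k\chi_k^B\Big)\le\exp\big(\Theta_{\nu\theta^2}+Cp\log p\big).$$
Since $p\log p=o(q^2)$, Lemma 1 gives (6.4).

**Part (i).** Put $N=\nu q$. Let $Z$ now denote the $p\times N$ matrix with rows $(z_{i1}^\top,\dots,z_{iq}^\top)$, and let
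$$G=(Z^\top Z-pI)/\sqrt p .$$
Partition $N\times N$ matrices into $\nu\times\nu$ blocks. The subscripts "diag" and "off" denote the block diagonal part and the remainder.

A GOE matrix $W$ is a symmetric matrix with density $\varphi(x)\propto e^{-\|x\|_F^2/4}$. Put $\tilde A=A\otimes I_\nu$, and let $\mathbf A$ be the operator $x\mapsto\tilde Ax\tilde A$ on symmetric matrices. Let $\ell_A$ be the likelihood ratio of $(I+\theta^2\mathbf A)^{1/2}W$ to $W$. Its logarithm is a quadratic form with bounded operator norm plus a constant of order $q^2$. In particular,
$$|\log\ell_A(x)-\log\ell_A(x')|\le C\|x-x'\|_F(\|x\|_F+\|x'\|_F).\tag{6.6}$$
All error terms below are uniform in $A,A'$.

**Step 1. Truncation.** Put $\eta=(q/p)^{1/5}$. Let $\mathcal E$ be the event that $\|G\|_{op}\le C\sqrt q$, that $\|G_{\rm diag}\|_F\le q^{3/4}$, and that
$$\sup_{\|w\|\le1}\frac1p\sum_i(Zw)_i^2\min\big\{1,\sqrt{q/p}\,|(Zw)_i|\big\}\le\eta.\tag{6.7}$$

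We first check that $\mathcal E$ has probability tending to one given $A$. Diagonalizing $B$ shows that
$$G\overset d=2^{-1/2}(S_+G_+S_++S_-G_-S_-),\qquad S_\pm=(I\pm\theta\tilde A)^{1/2}.\tag{6.8}$$
Here $G_\pm$ are independent Wishart matrices with $p/2$ degrees of freedom, centered and scaled in the same way as $G$. This gives the operator norm bound, and $E\|G_{\rm diag}\|_F^2=O(q)$.

For (6.7), put $\delta=\sqrt{q/p}$. Given $A,B$, the matrix $Z$ is Gaussian with covariance at most $2I$. By a union bound, with probability tending to one every submatrix of $\lceil\delta p\rceil$ rows has squared operator norm at most $C\delta p\log(e/\delta)$. Outside the $\lceil\delta p\rceil$ largest coordinates of $Zw$, we have $(Zw)_i^2\le C/\delta$. The left side of (6.7) is thus at most $C\delta\log(e/\delta)+C\sqrt\delta\le\eta$.

Next we compare Wishart and GOE densities, as in Bubeck et al. (2016). Under $Q$, a matrix $x$ with eigenvalues $x_i$ and $\|x\|_{op}\le C\sqrt q$ has log-density
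$$\text{const}+\sum_i\Big[\frac{p-N-1}2\log\Big(1+\frac{x_i}{\sqrt p}\Big)-\frac{\sqrt p\,x_i}2\Big]=\text{const}-\frac{\|x\|_F^2}4+O\Big(\frac{q^{5/2}}{\sqrt p}\Big).$$
For large $C$, both the law of $G$ and the GOE give this set probability at least $1/2$. Hence the density of $G$ on it is $e^{o(q^2)}\varphi$. The same holds for $G_\pm$.

If $G_\pm$ are replaced by independent GOE matrices, then (6.8) has density $\varphi\ell_A$. Therefore the law of $G$ given $A$, restricted to $\|G_\pm\|_{op}\le C\sqrt q$, has density at most $e^{o(q^2)}\varphi\ell_A$.

The law of $Z$ given $A$ is invariant under left rotations, so its likelihood ratio is that of $G$. Consequently there is a function $\Lambda^*_A$, bounded by this likelihood ratio, such that
$$E_Q\Lambda_A^*\to1,\qquad0\le\Lambda_A^*\le e^{o(q^2)}\ell_A(G)1_{\mathcal E}.$$

Take $\tilde\Lambda_A=E_Q(\Lambda^*_A\mid\text{ranks})$. Under $Q$, let $Z'$ be a conditionally independent copy of $Z$ given the ranks. In the Gaussian model, take $\tilde\Lambda_A=\Lambda_A^*$ and $Z'=Z$. Then
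$$E_Q\tilde\Lambda_A\tilde\Lambda_{A'}\le e^{o(q^2)}E\big[\ell_A(G)\ell_{A'}(G');\,\mathcal E\cap\mathcal E'\big].\tag{6.9}$$
The vectors $\xi_e=(z_e,z'_e)$ are independent and identically distributed. Their two halves are standard normal, with cross-covariance $\kappa I_\nu$ by (2.1).

**Step 2. The cross Gram matrix.** Put $\Xi=Z^\top Z'/p-\kappa I$. Let $Z_{(j)}$ be the $j$-th block column of $Z$, and let $Z_{<j}$ consist of the preceding ones.

The matrix $Z'_{(j)}$ is standard Gaussian and independent of $(Z_{<j},Z'_{<j})$. When $\|Z_{<j}\|_{op}^2\le2p$, the conditional mean of $\exp(\|Z_{<j}^\top Z'_{(j)}\|_F^2/(8p))$ is thus at most $e^{Cq}$. Iterating over $j$ bounds the strictly upper blocks of $\Xi$:
$$E\big[\exp(p\|\Xi_{\rm upper}\|_F^2/8);\,\mathcal E\big]\le e^{Cq^2}.$$
The lower blocks satisfy the same bound on $\mathcal E'$. The diagonal blocks are independent, and are bounded on $\mathcal E\cap\mathcal E'$. Bernstein's inequality gives $E[e^{cp\|\Xi_{jj}\|_F^2};\,\|\Xi_{jj}\|_F\le C]\le2$. Therefore
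$$P\big(\mathcal E\cap\mathcal E',\ \|\Xi\|_F^2>\eta q\big)\le e^{Cq^2-c\eta pq}.$$

The integrand in (6.9) is at most $e^{Cq^2}$, and $\eta p/q\to\infty$. Up to an additive $o(1)$, we may thus restrict (6.9) to
$$\mathcal G=\mathcal E\cap\mathcal E'\cap\{\|\Xi\|_F^2\le\eta q\}.$$

**Step 3. A density bound.** Fix $\sigma\in(0,1)$, and let $W_1,W_2$ be independent GOE matrices. For $j\ge2$, let the vector $\zeta_j$ collect the entries of $G+\sigma W_1$ and $G'+\sigma W_2$ in the blocks $(k,j)$, $k<j$. Let $\phi_\Psi$ denote the centered normal density with covariance
$$\Psi=\begin{pmatrix}1+\sigma^2&\kappa^2\\\kappa^2&1+\sigma^2\end{pmatrix}\otimes I .$$
Let $x,x'$ be symmetric, with zero diagonal blocks and operator norms at most $C\sqrt q$. Collect their entries into vectors $x_j$ in the same way. We claim that the joint density of $(\zeta_j)$ at $(x_j)$, restricted to $\mathcal G$, is at most
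$$e^{o(q^2)}\prod_j\phi_\Psi(x_j).\tag{6.10}$$

Condition on $(Z_{<j},Z'_{<j})$. Assume that these matrices satisfy the operator norm bound, (6.7) and $\|\Xi_{<j}\|_F^2\le\eta q$, as they do on $\mathcal G$. Here $\Xi_{<j}$ is the corresponding principal submatrix. Write a test vector as a pair of matrices $s=(s^1,s^2)$. Apart from the added noise, $\langle s,\zeta_j\rangle$ equals $\sum_i\langle h_i(s),\xi_{ij}\rangle$, where
$$h_i(s)=p^{-1/2}\big((Z_{<j}s^1)_i,\,(Z'_{<j}s^2)_i\big)\in\mathbb R^{2\nu}.$$
The conditional covariance $\Psi_j$ of $\zeta_j$ therefore satisfies $\sigma^2I\preceq\Psi_j\preceq CI$, and
$$s^\top(\Psi_j-\Psi)s=2\kappa\langle s^1,\Xi_{<j}s^2\rangle+o(1)\|s\|^2,\qquad\|\Psi_j-\Psi\|_F=o(\sqrt q).\tag{6.11}$$
In particular, $\log\det\Psi_j=\log\det\Psi+o(q)$.

For complex $h=h'+\mathrm ih''$, we have
$$|Ee^{\langle h,\xi\rangle}|\le\exp\Big(\tfrac12\mathrm{Var}\langle h',\xi\rangle-\tfrac12\mathrm{Var}\langle h'',\xi\rangle+C\|h\|^2\min\{1,\|h\|\}\Big).$$
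This is Taylor's formula for small $\|h\|$, and the sub-Gaussian bound otherwise. Let $\mathsf m$ be the conditional moment generating function of $\zeta_j$. For fixed $T\ge1$ and $\|s\|,\|t\|\le T\sqrt q$, (6.7) bounds the sum of the error terms by $CT^3\eta q$. Hence
$$|\mathsf m(s+\mathrm it)|\le\exp\big(\tfrac12s^\top\Psi_js-\tfrac12t^\top\Psi_jt+o(q)\big).$$
For all $t$, the added noise gives $|\mathsf m(s+\mathrm it)|\le\mathsf m(s)e^{-\sigma^2\|t\|^2/2}$.

By Fourier inversion, the conditional density of $\zeta_j$ at $x_j$ is at most
$$(2\pi)^{-\dim\zeta_j}e^{-\langle s,x_j\rangle}\int|\mathsf m(s+\mathrm it)|\,dt .$$
Choose $s=s_j=\Psi^{-1}x_j$, which has norm $O(\sqrt q)$. Since $\dim\zeta_j=O(q)$, we can choose $T=T(\sigma)$ so that
$$\int_{\|t\|>T\sqrt q}e^{-\sigma^2\|t\|^2/2}dt\le\int e^{-t^\top\Psi_jt/2}dt .$$
With (6.11), the conditional density is then at most
$$b_j=e^{o(q)}\phi_\Psi(x_j)\exp\big(\kappa\langle s_j^1,\Xi_{<j}s_j^2\rangle\big).$$

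Each $b_j$ depends only on the preceding columns. Dividing by $b_j$ and integrating out the columns in reverse order shows that the restricted joint density is at most $\sup_{\mathcal G}\prod_jb_j$.

It remains to bound $\sum_j\langle s^1_j,\Xi_{<j}s^2_j\rangle=\mathrm{tr}(S_1^\top\Xi S_2)$. Here $S_1,S_2$ are fixed linear combinations of the upper triangular parts of $x,x'$. Triangular truncation is bounded in the Schatten 4-norm by an absolute constant (Gohberg and Krein, 1970). Thus $S_1,S_2$ have Schatten 4-norms $O(q^{3/4})$. By Hölder's inequality, the trace is at most $\|\Xi\|_F\,O(q^{3/2})=o(q^2)$ on $\mathcal G$. This proves (6.10).

**Step 4. Conclusion.** Put $\rho=\kappa^2/(1+\sigma^2)$. Let $(W,W')$ be a pair of GOE matrices with entrywise correlation $\rho$, independent of everything else. Define
$$\hat G=\frac{(G+\sigma W_1)_{\rm off}}{\sqrt{1+\sigma^2}}+W_{\rm diag},\qquad\hat G'=\frac{(G'+\sigma W_2)_{\rm off}}{\sqrt{1+\sigma^2}}+W'_{\rm diag}.$$
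Let $\mathcal N$ be the event that $W_1,W_2$ have operator norms at most $C\sqrt q$, and $W_{\rm diag},W'_{\rm diag}$ have Frobenius norms at most $q^{3/4}$. It is independent of $(Z,Z')$ and has probability at least $1/2$.

On $\mathcal G\cap\mathcal N$, both $\|\hat G-G\|_F$ and $\|\hat G'-G'\|_F$ are at most $C\sigma q$ for large $q$. By (6.10), the law of $(\hat G,\hat G')$ restricted to this event is at most $e^{o(q^2)}$ times the law of $(W,W')$. Using (6.6) and (6.5), we get
$$E[\ell_A(G)\ell_{A'}(G');\,\mathcal G]\le e^{C\sigma q^2+o(q^2)}\det(I-\rho^2\theta^4\mathbf A\mathbf A')^{-1/2},$$
where $C$ does not depend on $\sigma$.

On symmetric matrices, $\mathrm{tr}(\mathbf A\mathbf A')^k=(\nu^2\chi_k^2+\nu\chi_{2k})/2$. Also $|\chi_{2k}|\le q$ and $\nu^2(\rho^2\theta^4)^k\le\lambda^{2k}$. The determinant factor is therefore at most $\exp(\Theta_{\lambda^2}+Cq)$.

Since $\lambda<1$, Lemma 1 bounds the left side of (6.4) by $\exp\{(C\sigma-c+o(1))q^2\}+o(1)$, where $c>0$ depends only on $\lambda$ and $\epsilon$. Choosing $\sigma$ small proves (6.4). ∎
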